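# Structural Change Detection in Multivariate Systems with Arbitrary Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that count the breaks in a regression rely on how quickly the errors average out, which is rarely known in applications. We propose an estimator of the number and locations of structural changes in a system of regressions that needs no such information. The errors are tight and independent of the regressors, but they may be nonstationary, biased and arbitrarily dependent. The method inverts time-shift tests of independence and has no tuning parameters. For stationary ergodic regressors and bounded second moments, we determine exactly when the problem is solvable: breaks can be counted, or located, consistently if and only if no nontrivial linear combination of the regressors is an absolutely convergent trigonometric series. Our estimator succeeds whenever this condition holds. If no such combination is almost periodic, moments are not needed at all. Under a mild further condition, the break dates are recovered with bounded error.

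## 1. Introduction

Predictive relationships in economics and finance change over time, and so does everything that a model leaves out. The disturbance of a regression collects omitted drifts, bursts of volatility and persistent shocks, all of which can be mistaken for changes in the coefficients. It is therefore natural to ask how little must be assumed about the disturbance for structural changes to remain detectable.

Malo, Viitasaari, Gorskikh and Ilmonen (2018) locate changes by minimizing an energy distance between regime residuals. Their main result (Propositions 1 and 2) says that *if* the estimated break fractions converge, then the limits are correct. It takes the number of breaks as known. It also assumes i.i.d. errors, moments of order $2\alpha$, asymptotically independent regressors and convergence of the penalized coefficient estimates.

We have two aims. One is to prove consistency, for the number of breaks as well as their locations, with no restriction on the serial dependence of the errors. The other is to find the exact condition on the regressors under which this is possible.

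The literature on regression breaks controls dependence quantitatively. Bai and Perron (1998) and Qu and Perron (2007) use mixingale or mixing conditions. In high dimensions, Xu et al. (2024) and Cho, Kley and Li (2025) use functional dependence measures, while Cho and Li (2026) allow heavy tails under serial independence. For changes in mean or distribution, Lavielle and Moulines (2000) and Hariz et al. (2007) cover long memory of polynomial order. Cai and Zhou (2026) cover nonstationary errors within a specified dependence framework.

A second line of work avoids rates of dependence. Khaleghi and Ryabko (2016) estimate change fractions between stationary ergodic segments. Their number of changes is given, and by Ryabko (2010) it cannot be estimated in that setting. For regressions without breaks, Goldenshluger and Polyak (1993) showed that random, centred inputs can cancel arbitrary noise, and Cohen, Lin and Tempelman (2004) gave spectral conditions for least squares with stationary noise. We take the first of these ideas as our starting point. We also borrow the shift test of Harris (2020), and the principle of choosing the fewest jumps in a confidence set from Davies and Kovac (2001) and Frick et al. (2014).

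Our results go beyond this work in three respects. First, the breaks are counted without a dependence rate for either errors or regressors, and without stationarity or a zero mean for the errors. Second, under second moments our condition is necessary as well as sufficient, so no method is consistent over these errors for a larger class of stationary ergodic designs. We know of no earlier result of either kind. Third, for nondegenerate models satisfying the assumptions of Malo et al., we obtain their conclusion without their two convergence hypotheses. The estimator differs from theirs and is not designed for fast computation. As in their theorem, dimensions and break sizes are fixed.

Section 2 describes the model, and Section 3 constructs the tests and the estimator. Section 4 contains the results and Section 5 concludes. The proofs are in Appendix A.

## 2. Model

We observe $x_t\in\mathbb R^p$ and $y_t\in\mathbb R^q$ with
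$$y_t=\beta_j'x_t+u_t,\qquad T_{j-1}<t\le T_j,\quad j=1,\dots,k+1,\tag{1}$$
where $T_0=0$, $T_{k+1}=T$, $\beta_j\in\mathbb R^{p\times q}$ and $\beta_j\neq\beta_{j+1}$. The number $k\ge0$ and the matrices $\beta_j$ are fixed and unknown. The law of the data may depend on $T$. Let $\boldsymbol\beta$ be the step function equal to $\beta_j$ on $(T_{j-1}/T,T_j/T]$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\mathbf b\|_1=\int_0^1|\mathbf b(s)|\,ds$.

Our conditions use some standard ergodic theory (Petersen, 1983). Let $(x_t)_{t\in\mathbb Z}$ be stationary and ergodic. For a function $f$ of the path, let $f_t$ be its value on the path shifted by $t$. An *eigenfunction* is a complex function $\chi$ with $|\chi|=1$ and $\chi_t=e^{\mathrm i\theta t}\chi$. There are countably many eigenfrequencies $\theta_\nu$. Each has an eigenfunction $\chi_\nu$, unique up to a constant factor, and these are orthonormal. Their closed span is $L^2(\mathcal K)$ for a shift-invariant $\sigma$-field $\mathcal K$, the Kronecker factor.

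We call $v'x_t$ *almost periodic* if $v'x_0$ is $\mathcal K$-measurable. We call it an *absolutely convergent trigonometric series* if, almost surely,
$$v'x_t=\sum_\nu a_\nu\chi_\nu e^{\mathrm i\theta_\nu t}\quad\text{with constants satisfying}\quad\sum_\nu|a_\nu|<\infty.\tag{2}$$

**Remark 1.** Constants have the form (2). An intercept must therefore be regarded as part of $u_t$, where it is free to vary. This cannot be avoided, because with arbitrary errors a change of intercept is itself a possible error. Corollary 1 shows how to locate such changes when the errors are i.i.d.

## 3. Shift statistics

At the true coefficients, the residuals should look no more related to the regressors than to a time-shifted copy of them. We turn this observation into tests that are valid in finite samples.

### 3.1. Tests on a single window

A *window* is an interval $(s_1,s_2]\subset(0,1]$ with rational end points. Let $J_1,J_2,\dots$ list all windows. For a given window put
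$$n=\lfloor (s_2-s_1)T/5\rfloor,\qquad I=\lfloor s_1T\rfloor+\{2n+1,\dots,3n\},\qquad I^+=(I-n)\cup I\cup(I+n).$$
Windows with $n=0$ are ignored. For vector sequences $z,g$ and $h=(h_1,h_2)$, define
$$c_h(z,g)=\frac1n\sum_{t\in I}z_{t+h_1}g_{t+h_2}',\qquad N(g)=\frac1n\sum_{t\in I^+}|g_t|^2,\qquad R_A(z)=\frac1n\sup_{\omega\in\mathbb R}\Big|\sum_{t\in A}z_te^{\mathrm i\omega t}\Big|,$$
and $\bar R(z)=R_{I-n}(z)+R_I(z)+R_{I+n}(z)$.

Let $\mathcal H$ consist of the pairs $(s,0)$ and $(0,s)$ with integer $|s|\le n$. For a statistic $V(h)\ge0$, set
$$\pi(V)=\frac{\#\{h\in\mathcal H:V(h)\ge V(0)\}}{n+1},\qquad \langle V\rangle=\frac1{n+1}\sum_{h\in\mathcal H}V(h)^2.$$
Clearly
$$\pi(V)\,V(0)^2\le\langle V\rangle.\tag{3}$$

**Lemma 1** (Harris, 2020). *Suppose that $(V(s,0))_{|s|\le n}$ or $(V(0,s))_{|s|\le n}$ is a segment of a stationary sequence, possibly conditionally on some $\sigma$-field. Then $P(\pi(V)\le\delta)\le\delta$ for all $\delta>0$.*

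**Lemma 2.** *We have $\langle|c(z,g)|\rangle\le2\bar R(z)^2N(g)$. If $z$ and $g$ are independent, one of them is stationary on $I^+$, $g$ is uniformly bounded and $\bar R(z)=o_P(1)$, then $c_0(z,g)=o_P(1)$.*

We next choose instruments. Let $f^1,f^2,\dots$ list all $\mathbb R^p$-valued functions of $(x_{-d},\dots,x_d)$, $d\ge0$, whose coordinates are real trigonometric polynomials with rational frequencies and coefficients. Insert zeros in the list so that $|f^i|\le i$. On a window with $n<d$, replace the function by zero. These functions are dense in $L^2$ under every law of the path. Those with $d=0$ are dense among functions of $x_0$.

For a candidate matrix $b$, let $r_t=y_t-b'x_t$. Let $\psi=\tanh$, applied coordinatewise. For $m\ge1$ define
$$V_{2m-1}(h)=|c_h(f^m,\psi(r))|,\qquad V_{2m}(h)^2=\sum_{i\ge1}W_{im}(h_1)\,|c_h(f^i,r)|^2,$$
where
$$W_{im}(s)=2^{-i}\Big\{1-2\,|c_{(s,s)}(f^i,x)-\mathrm{Id}|-4^mR_{I+s}(f^i)\Big\}_+ .$$
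The odd statistics need no moments. The even ones favour instruments that are strongly correlated with $x_t$ but have no large Fourier coefficient. All of them use only observations with $t/T$ in the window.

Given an integer $L\ge1$, we say that $b$ *passes* on $J_l$ if $\pi(V_m)>2^{-l-m}/L$ for every $m\geq1$.

### 3.2. Multi-window confidence sets

Let $\mathcal C_L$ be the set of step functions $\mathbf b$ for which $(0,1]$ can be cut, at multiples of $1/T$, into at most $L$ intervals with the following property. On each interval, $\mathbf b$ is a constant $b$ with $|b|\le L$ that passes on every window contained in the interval. Adjacent constants may be equal. The sets $\mathcal C_L$ increase with $L$.

The data choose the level. Put
$$\hat L=\max\{L\le T:\operatorname{diam}\mathcal C_L\le1/L\},$$
with the diameter taken in $\|\cdot\|_1$. Let $\hat{\mathbf b}$ be any element of $\mathcal C_{\hat L}$ with the fewest jumps. If either object is undefined, set $\hat L=1$ and $\hat{\mathbf b}=0$. Denote the number of jumps by $\hat k$, their locations by $\hat\lambda_1<\dots<\hat\lambda_{\hat k}$, and the successive values by $\hat\beta_j$. Where measurability is in question, convergence is in outer probability.

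## 4. Consistency

We use the following assumptions.

**Assumption B1.** *The sample splits into a fixed number $K$ of intervals, called stretches, whose end points divided by $T$ converge to distinct limits. Each $T_j$ is an end point, and $T_j/T\to\lambda_j$.*

**Assumption B2.** *The sequences $(x_t)$ and $(u_t)$ are independent, and $\sup_{t,T}P(|u_t|>a)\to0$ as $a\to\infty$.*

**Assumption B3.** *On each stretch one of the following holds.*

*(a) The regressors are a segment of a fixed stationary ergodic process with $E|x_0|^2<\infty$, and no $v'x_t$ with $v\ne0$ has the form (2). Moreover, $\sup_{t,T}E|u_t|^2<\infty$.*

*(b) The regressors are a segment of a fixed stationary ergodic process, and no $v'x_t$ with $v\neq0$ is almost periodic.*

*(c) The errors are a segment of a stationary process. The regressors have a fixed common law $Q$, not carried by an affine hyperplane. For every bounded continuous $f$ with $\int f\,dQ=0$ and every sequence of intervals $A$ in the stretch, $\sup_\omega|\sum_{t\in A}f(x_t)e^{\mathrm i\omega t}|=o_P(T)$.*

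Assumption B1 allows the law of the regressors to change at unknown dates that are not structural breaks. Such dates must not be counted. Assumption B2 keeps the exogeneity condition of Malo et al. and replaces their i.i.d. requirement by tightness. In cases (a) and (b), any bounded deterministic sequence is an admissible error.

Case (b) requires no moments. It contains every weakly mixing process whose marginal law is not carried by an affine hyperplane, however slowly the process mixes. Case (a) also reaches purely almost periodic regressors. Case (c) allows nonstationary regressors and covers the setting of Malo et al.

### 4.1. Single window

Call a window *interior* if its closure contains none of the limits in B1. The main work is to show that the tests reject all wrong coefficients simultaneously.

**Lemma 3.** *Assume B1–B3. Let $J_l$ be an interior window with true coefficient $\beta$, and fix $L$ and $\eta>0$. With probability tending to one, no $b$ with $|b|\le L$ and $|b-\beta|\ge\eta$ passes on $J_l$.*

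In case (a), the failure of (2) yields instruments of fixed strength whose Fourier coefficients are arbitrarily small. In cases (b) and (c), we remove the almost periodic part of $\psi(v'x_t)$ and use the monotonicity of $\psi$. Lemma 2 then shows that a wrong coefficient makes the unshifted statistic stand out. Details are in Appendix A.3.

### 4.2. Multiple change points

**Proposition 1.** *Under B1–B3,*
$$P(\hat k=k)\to1,\qquad \hat\lambda_j\to\lambda_j\ \ (j\le k),\qquad \hat\beta_j\to\beta_j\ \ (j\le k+1)$$
*in probability. Moreover, $P(\boldsymbol\beta\in\mathcal C_L)\ge1-1/L$ for every $T$ and every $L\ge L_0:=\max(K,\max_j|\beta_j|)$.*

Each $\mathcal C_L$ shrinks at an unknown speed, but its diameter is observed. The rule for $\hat L$ uses this to send the coverage to one while the diameter still tends to zero (Appendix A.4).

For comparison we recall Assumptions A1–A3 and A5 of Malo et al. The break fractions are fixed and distinct, and the regressors are identically distributed within regimes. The errors are i.i.d. and independent of the regressors. Both have moments of order $2\alpha$ for some $\alpha\in(0,2)$. Finally, for any matrices $c_1,c_2$, let $Y_{st}=|u_s-u_t+c_1'x_s-c_2'x_t|^\alpha$. As all gaps between indices in a regime diverge, $\operatorname{Cov}(Y_{st},Y_{s't'})\to0$ and $EY_{st}$ tends to its value under independence.

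**Corollary 1.** *Let $y_t=a_j+\beta_j'x_t+u_t$ in regime $j$, and assume A1–A3 and A5 of Malo et al. Suppose that $u_t$ is not constant and that no regime law of $x_t$ is carried by an affine hyperplane. Then Proposition 1 holds for the changes in $\beta_j$, whose number may be unknown. If the number of breaks affecting only $a_j$ is given, their fractions can also be estimated consistently.*

### 4.3. Necessity

**Proposition 2.** *Let $(x_t)$ be stationary and ergodic, and suppose that (2) holds for some $v\ne0$. Fix $0<\lambda<\lambda^*\le1$ and $\epsilon>0$. There are centred Gaussian errors, independent of the regressors and with uniformly bounded variances, with the following property. The models in which the coefficient changes from $0$ to $(v,0,\dots,0)$ at $\lfloor\lambda T\rfloor$ and at $\lfloor\lambda^*T\rfloor$ are within $\epsilon$ in total variation for every $T$. For $\lambda^*=1$, the second model has no break.*

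Propositions 1 and 2 together give the characterization.

**Corollary 2.** *Fix a stationary ergodic regressor process with $E|x_0|^2<\infty$. Consider all models (1) with distinct limiting break fractions in $(0,1)$ and with errors independent of the regressors satisfying $\sup_{t,T}E|u_t|^2<\infty$. The following are equivalent:*

1. *Some estimator of $k$ is consistent in all these models.*
2. *Some estimator of $\lambda_1$ is consistent in all those with $k=1$.*
3. *No $v'x_t$ with $v\ne0$ is an absolutely convergent trigonometric series.*

*The estimators in 1 and 2 may use the law of the regressors. When 3 holds, the estimator of Section 3.2 achieves both without it.*

**Remark 2.** Predictability of the regressor is not the obstruction. Let $\theta/2\pi$ be irrational and let $\phi$ be a uniform phase. The square wave $x_t=\operatorname{sign}\cos(\theta t+\phi)$ has Fourier coefficients of order $1/\nu$, so breaks in its coefficient can be counted. The triangular wave $x_t=\arcsin\cos(\theta t+\phi)$ has coefficients of order $1/\nu^2$, so breaks in its coefficient cannot.

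### 4.4. Break dates

We finish with a local refinement, a familiar second step (see, for example, Xu et al., 2024). Put $\hat D=(\hat\beta_{j+1}-\hat\beta_j)/2$, $\hat M=(\hat\beta_{j+1}+\hat\beta_j)/2$, and
$$\hat\xi_t=\{\psi(\hat D'x_t)-\psi(\hat D'x_{t-1})\}'\,\psi(y_t-\hat M'x_t).$$
Let $\hat T_j$ minimize $\sum_{t=2}^\tau\hat\xi_t$ over $2\le\tau\le T$ with $|\tau-\hat\lambda_jT|\le T\hat L^{-1/2}$. For stationary regressors, let $\alpha_x(s)$ be the strong mixing coefficient between the pairs $(x_{-1},x_0)$ and $(x_{s-1},x_s)$.

**Proposition 3.** *Assume B1–B3. Suppose that on each of the two stretches next to $T_j$ one of the following holds.*

*(i) $(x_t,u_t)$ is a segment of a fixed stationary ergodic process.*

*(ii) The regressors are a segment of a fixed stationary ergodic process with $\sum_{s\ge1}\alpha_x(s)/s<\infty$. Moreover, $|u_t|\le\bar u_t$ for a segment $\bar u$ of a fixed real-valued stationary process.*

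*Then $\hat T_j-T_j=O_P(1)$.*

Condition (ii) allows $\alpha_x(s)\asymp(\log s)^{-2}$, together with errors that have arbitrary bounded time-varying location and scale. The order cannot be improved. With i.i.d. Gaussian errors, two adjacent dates give laws that differ in only one observation.

## 5. Conclusions

Structural changes in a system of regressions can be counted and located without modelling the dependence of the errors. Under second moments, the only obstruction among stationary ergodic designs is a linear combination of regressors with an absolutely convergent Fourier expansion. Without moments a gap remains, since we do not settle almost periodic combinations that are not of the form (2). We also claim no rate under B1–B3 alone. Efficient computation and growing dimension are left open.

## Appendix A: Technical proofs

When the regressors on a stretch are a segment of a stationary process, we extend them to a two-sided copy of that process, independent of the errors. This only requires enlarging the probability space.

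### A.1. Proof (of Lemmas 1 and 2)

For Lemma 1 we repeat Harris's argument. Let $Z_s$ be the stationary segment. For $0\le i\le n$, let $E_i$ be the event that $\#\{0\le s\le n:Z_s\ge Z_i\}\le\delta(n+1)$. At most $\delta(n+1)$ of these events occur, as is seen by considering the one with the smallest $Z_i$. By stationarity,
$$P(E_i)=P\big(\#\{-i\le s\le n-i:Z_s\ge Z_0\}\le\delta(n+1)\big)\ge P(\pi(V)\le\delta).$$
Summing over $i$ proves the lemma.

For Lemma 2, the matrices $nc_{(s,0)}(z,g)$, $|s|\le n$, are values of the cross-correlation of $z1_{I^+}$ and $g1_I$. The Fourier transform of $z1_{I^+}$ is bounded by $n\bar R(z)$. Parseval's identity gives $\sum_{|s|\le n}|c_{(s,0)}|^2\le n\bar R(z)^2N(g)$. The same bound holds for $c_{(0,s)}$, using $z1_I$ and $g1_{I^+}$. This proves the inequality.

For the second claim, condition on the sequence that is not assumed stationary. Lemma 1 and (3) give $|c_0|^2\le2\bar R(z)^2N(g)/\delta$ with probability at least $1-\delta$. ∎

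### A.2. Two facts on ergodic regressors

For a square integrable, possibly vector-valued, function $f$ of the path, put $\rho(f)=\sup_\nu|E[f\bar\chi_\nu]|$.

**Lemma 4.** *Let $(x_t)$ be stationary and ergodic.*

*(i) For blocks $A$ of length $n\to\infty$, $R_A(f)\to\rho(f)$ in $L^1$.*

*(ii) Suppose $E|x_0|^2<\infty$ and no $v'x_t$ with $v\ne0$ has the form (2). For each $\epsilon>0$ there is an $\mathbb R^p$-valued $f\in L^2$ with $E[fx_0']=\mathrm{Id}$ and $\rho(f)\le\epsilon$.*

*Proof.* (i) Both $R_A$ and $\rho$ are seminorms, and both $ER_A(f)$ and $\rho(f)$ are at most $E|f|$. By approximation, it suffices to treat $f=g+\sum_{\nu\le M}a_\nu\chi_\nu$ with $g\perp L^2(\mathcal K)$.

The uniform Wiener–Wintner theorem (Bourgain, 1990; Assani, 2003, Chapter 2) states that for such $g$,
$$\sup_\omega\Big|\frac1n\sum_{t=1}^ng_te^{\mathrm i\omega t}\Big|\to0\quad\text{almost surely.}$$
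These variables are bounded in $L^2$, so they also converge in $L^1$.

The finite sum contributes $\sup_\omega|\sum_{\nu\le M}a_\nu\chi_\nu F(\omega+\theta_\nu)|$, where $F(\omega)=n^{-1}\sum_{t\in A}e^{\mathrm i\omega t}$. We have $|F|\le1=F(0)$, and $F\to0$ uniformly outside every neighbourhood of $2\pi\mathbb Z$. The supremum therefore tends to $\max_\nu|a_\nu|=\rho(f)$.

(ii) Consider the convex set $\{E[zx_0]:z\in L^2\text{ real},\ \rho(z)\le1\}$. Suppose it is not all of $\mathbb R^p$. Then it lies in a half-space, so for some $v\ne0$ and $C<\infty$ the variable $w=v'x_0$ satisfies $E[zw]\le C$ for all such $z$.

Every real multiple of $w-E[w|\mathcal K]$ has $\rho=0$. Using these as $z$ gives $w=E[w|\mathcal K]=\sum_\nu a_\nu\chi_\nu$ in $L^2$. Next take
$$z=\operatorname{Re}\sum_{\nu\le M,\ a_\nu\ne0}\frac{a_\nu}{|a_\nu|}\chi_\nu.$$
The conjugates $\bar\chi_\nu$ are also eigenfunctions with distinct frequencies, so $\rho(z)\le1$. Hence $\sum_{\nu\le M}|a_\nu|=E[zw]\le C$ for every $M$. This is (2), a contradiction.

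The set is thus $\mathbb R^p$. Applying this to large multiples of the coordinate vectors and rescaling gives the coordinates of $f$. ∎

### A.3. Proof (of Lemma 3)

Fix $\delta>0$. It suffices to obtain the conclusion with probability at least $1-2\delta-o(1)$.

At $b=\beta$ we have $r=u$. Each $V_m(s,0)$ is then a fixed function of $(x_{t+s})_{t\in I^+}$ and $(u_t)_{t\in I}$. Each $V_m(0,s)$ is a fixed function of $(x_t)_{t\in I^+}$ and $(u_{t+s})_{t\in I}$. By B2 and B3, Lemma 1 applies, conditionally on $u$ in cases (a) and (b), and on $x$ in case (c). Thus, for every $m$, every $\delta'>0$ and every window inside a stretch,
$$P\big(\pi(V_m)\le\delta'\text{ at }b=\beta\big)\le\delta'.\tag{4}$$

Steps 1 and 2 treat case (a). Steps 3–5 treat cases (b) and (c).

**Step 1: The shifted statistics are small on average.** Fix $m$, write $V=V_{2m}$, and define
$$W_i=2^{-i}\{1-2|E[f^ix_0']-\mathrm{Id}|-4^m\rho(f^i)\}_+,\qquad W=\sum_iW_i.$$
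The expression in braces is $L^2$-continuous in $f^i$. Lemma 4(ii) and density therefore give $W>0$.

By the ergodic theorem and Lemma 4(i), $W_{im}(s)\to W_i$ in $L^1$, and the law of $W_{im}(s)$ does not depend on $s$. Dominated convergence gives
$$\max_{|s|\le n}E\sum_ii^2|W_{im}(s)-W_i|\to0.\tag{5}$$

Put $N^*=2N(u)+2(L+|\beta|)^2N(x)$. Then $EN^*\le C$ for a constant $C$ independent of $m$ and $T$. Also $N(r)\le N^*$ for all $|b|\le L$ and for $b=\beta$. Since $|c_h(f^i,r)|^2\le i^2N^*$, equation (5) and Lemma 2 give, simultaneously for these $b$,
$$\langle V\rangle\le N^*\Big\{2\sum_iW_i\bar R(f^i)^2+o_P(1)\Big\}\le N^*\{18\cdot16^{-m}W+o_P(1)\}.\tag{6}$$
The last inequality uses $\bar R(f^i)\to3\rho(f^i)$, the bound $\bar R(f^i)\le3i$, and the fact that $W_i>0$ implies $\rho(f^i)\le4^{-m}$.

**Step 2: The unshifted statistic is large.** Let $U$ denote $V$ at $b=\beta$. We have
$$c_0(f^i,r)=c_0(f^i,x)(\beta-b)+c_0(f^i,u).$$
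If $W_{im}(0)>0$, then $|c_0(f^i,x)-\mathrm{Id}|<1/2$, so the first term has norm at least $\eta/2$. Minkowski's inequality yields
$$V(0)\ge\frac\eta2\Big(\sum_iW_{im}(0)\Big)^{1/2}-U(0).$$

With probability at least $1-2\delta-o(1)$, we have $N^*\le C/\delta$, $\pi(U)>\delta$ and $\sum_iW_{im}(0)\ge9W/16$. On the same event, by (6) and (3), we may assume that for all $b$ under consideration
$$\langle V\rangle\le\frac{19CW}{16^m\delta},\qquad U(0)^2\le\frac{19CW}{16^m\delta^2}.$$
If $m$ is large in terms of $C,\delta,\eta$, it follows that $V(0)\ge\eta\sqrt W/4$. Then (3) gives
$$\pi(V)\le\frac{304\,C}{16^m\delta\eta^2}.$$
The factor $W$ has cancelled, so for $m$ large enough this is at most $2^{-l-2m}/L$. This proves case (a).

**Step 3: Centred instruments.** In case (c), let $\mathcal K$ denote the trivial $\sigma$-field. Averages of bounded continuous functions of $x_t$ then converge by B3(c) with $\omega=0$. In case (b) we use the ergodic theorem instead.

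For each $b$ under consideration, some column of $\beta-b$ belongs to the compact set
$$\Gamma=\{v:\eta/\sqrt q\le|v|\le L+|\beta|\}.$$
We treat each of the $q$ columns separately, and write $u_t$ for the corresponding coordinate of the error. For $v\in\Gamma$, put
$$\zeta_t=\psi(v'x_t)-E[\psi(v'x_t)|\mathcal K].$$
By Lemma 4(i) or B3(c), $\bar R(\zeta)=o_P(1)$. The function $v\mapsto E\zeta_t^2$ is continuous, and it is positive by B3. Let $\sigma^2>0$ be its minimum on $\Gamma$.

By B2 and Markov's inequality, there is $a_0$ such that the following event $\Omega$ has probability at least $1-\delta$: in every coordinate, the proportion of $t\in I$ with $|u_t|>a_0$ is at most $\sigma^2/2$. Put $\gamma=e^{-2a_0}\sigma^2/2$.

**Step 4: For fixed $v\in\Gamma$, we have $n^{-1}\sum_{t\in I}\zeta_t\psi(u_t+v'x_t)\ge\gamma-o_P(1)$ on $\Omega$.** Define
$$\kappa_t(a)=E[\zeta_t\psi(a+v'x_t)|\mathcal K],\qquad H_t(a)=\zeta_t\psi(a+v'x_t)-\kappa_t(a).$$
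The map $a\mapsto\psi(a+v'x_t)$ is continuous from $[-\infty,\infty]$ into $L^1$. Given $\epsilon>0$, we can therefore partition $\mathbb R$ into finitely many intervals $A_i$, with points $a_i\in A_i$, such that $E|H_t(a)-H_t(a_i)|\le\epsilon$ for $a\in A_i$. By independence, $n^{-1}\sum_IH_t(u_t)$ is within $\epsilon$ in $L^1$ of
$$\sum_i\frac1n\sum_{t\in I}H_t(a_i)1\{u_t\in A_i\}.$$
Lemma 4(i) or B3(c) gives $\bar R(H(a_i))=o_P(1)$, so each term is $o_P(1)$ by Lemma 2. Hence $n^{-1}\sum_IH_t(u_t)=o_P(1)$.

The addition formula for $\tanh$ gives
$$\psi(a+w)=g_a(\psi(w)),\qquad g_a(z)=\frac{z+\tanh a}{1+z\tanh a},\qquad \frac{dg_a}{dz}\ge e^{-2|a|}\ \text{ on }[-1,1].\tag{7}$$
Now $\kappa_t(a)$ is the conditional covariance of $X=\psi(v'x_t)$ and $g_a(X)$. Writing it as $\frac12E[(X-\tilde X)(g_a(X)-g_a(\tilde X))|\mathcal K]$, with a conditionally independent copy $\tilde X$, shows that
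$$\kappa_t(a)\ge e^{-2|a|}E[\zeta_t^2|\mathcal K].$$
The last conditional expectation lies in $[0,1]$, and its time average tends to $E\zeta_t^2\ge\sigma^2$. On $\Omega$ we obtain
$$\frac1n\sum_{t\in I}\kappa_t(u_t)\ge e^{-2a_0}\big(\sigma^2-\sigma^2/2\big)-o_P(1),$$
which proves the claim.

**Step 5: Rejection on a neighbourhood of $v$.** Choose $f^m=(f,0,\dots,0)'$ with $E|f_t-\zeta_t|\le\gamma/(24\sqrt q)$. In case (c), take $f$ to depend on $x_0$ only. Choose $\epsilon>0$ with $2E\min(2,\epsilon|x_t|)\le\gamma/8$.

Consider all $b$ for which the given column of $\beta-b$ is within $\epsilon$ of $v$. Since $|\zeta_t|\le2$ and $\psi$ is 1-Lipschitz, Step 4 gives, on $\Omega$ and uniformly in these $b$,
$$V_{2m-1}(0)\ge\gamma-\gamma/8-\gamma/24-o_P(1).$$
Uniformly in $b$ and $h\in\mathcal H$, we also have
$$V_{2m-1}(h)\le|c_h(\zeta,\psi(r))|+\frac{\sqrt q}n\sum_{t\in I^+}|f_t-\zeta_t|\le|c_h(\zeta,\psi(r))|+\gamma/8+o_P(1).$$
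Thus, on $\Omega$ and outside an event of vanishing probability, every $h$ counted in $\pi(V_{2m-1})$ satisfies $|c_h(\zeta,\psi(r))|\ge\gamma/2$. Since $N(\psi(r))\le3q$, Lemma 2 gives
$$\pi(V_{2m-1})\le24q\,\bar R(\zeta)^2/\gamma^2=o_P(1).$$
The threshold for this test is a fixed positive number, so all these $b$ fail. Finitely many such neighbourhoods cover $\Gamma$, which completes the proof. ∎

### A.4. Proof (of Proposition 1)

**Step 1: Coverage.** Use the stretches as the partition in the definition of $\mathcal C_L$. By (4), for $L\ge L_0$,
$$P(\boldsymbol\beta\notin\mathcal C_L)\le\sum_{l,m\ge1}2^{-l-m}/L=1/L.$$

**Step 2: For fixed $L$, $\operatorname{diam}\mathcal C_L\to0$ in probability.** Cut $(0,1]$ into $G$ equal windows, and apply Lemma 3 to the interior ones. For any $\mathbf b\in\mathcal C_L$, all but at most $L+2K+2$ of the $G$ windows are interior and lie in one interval of the partition for $\mathbf b$. Hence, with probability tending to one,
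$$\sup_{\mathbf b\in\mathcal C_L}\|\mathbf b-\boldsymbol\beta\|_1\le\eta+(L+2K+2)(L+L_0)/G.$$
Since $\eta$ and $G$ are arbitrary, the claim follows.

**Step 3: The selected set.** By Step 2, $\hat L\to\infty$ in probability. The sets increase with $L$, so Step 1 gives $\liminf_T P(\boldsymbol\beta\in\mathcal C_{\hat L})\ge1-1/L$ for every $L\ge L_0$. Therefore, with probability tending to one,
$$\hat k\le k\qquad\text{and}\qquad\|\hat{\mathbf b}-\boldsymbol\beta\|_1\le1/\hat L.\tag{8}$$

**Step 4: The jumps.** Take $\epsilon>0$ small. A function that is constant on $(\lambda_j-\epsilon,\lambda_j+\epsilon)$ is at distance at least $\epsilon|\beta_{j+1}-\beta_j|-o(1)$ from $\boldsymbol\beta$. By (8), with probability tending to one each of these $k$ disjoint intervals contains a jump of $\hat{\mathbf b}$, and there are no other jumps. Thus $\hat k=k$ and $|\hat\lambda_j-\lambda_j|<\epsilon$. Convergence of the $\hat\beta_j$ follows from (8). ∎

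### A.5. Proof (of Corollary 1)

Take the regimes as stretches and $a_j+u_t$ as the error. Then B1 and B2 hold. Steps 1–3 verify the last condition in B3(c), and Step 4 treats the intercept.

**Step 1: An identification property.** Let $e_1$ be the first coordinate vector, and for real $w$ put
$$\varphi(w)=E|u_1-u_2+we_1|^\alpha-E|u_1-u_2|^\alpha.$$
Let $\Phi$ be the characteristic function of $u_1$. We use the formula $|z|^\alpha=C\int(1-\cos\omega'z)|\omega|^{-q-\alpha}d\omega$ (Székely and Rizzo, 2005). It gives $\varphi\ge0$ and
$$\varphi_*(w):=|w|^\alpha-\varphi(w)=C\int(1-|\Phi(\omega)|^2)(1-\cos w\omega_1)|\omega|^{-q-\alpha}d\omega.$$
Since $u_1$ is not constant, $0<\varphi_*(w)\le\min(|w|^\alpha,2E|u_1-u_2|^\alpha)$ for $w\ne0$.

Suppose that real variables $X,\tilde X$ with finite $\alpha$th moments satisfy $E\varphi(sX)=E\varphi(s\tilde X)$ for all $s>0$. Letting $s\to\infty$ gives $E|X|^\alpha=E|\tilde X|^\alpha$, and hence $E\varphi_*(sX)=E\varphi_*(s\tilde X)$ for all $s$. Integrating against $s^{-1-a}ds$ gives $E|X|^a=E|\tilde X|^a$ for $0<a<\alpha$. By uniqueness of Mellin transforms, $|X|$ and $|\tilde X|$ have the same law.

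**Step 2: Empirical laws of distant pairs.** Take any intervals $A$ with $|A|\to\infty$ and lags $s\to\infty$ such that $A$ and $A+s$ lie in the regime. Let $\Pi_T$ be the empirical law of $(x_t,x_{t+s})$, $t\in A$.

For fixed $G$, only $O(G|A|)$ pairs $t,t'\in A$ produce a gap below $G$ among $t,t+s,t',t'+s$. By A5 and the moment bounds, $|A|^{-1}\sum_AY_{t,t+s}$ therefore converges in $L^2$ to the mean under independence. Conditioning on the regressors, we obtain for all vectors $v_1,v_2$
$$\int\varphi(v_1'x-v_2'\tilde x)\,d\Pi_T\to\int\varphi(v_1'x-v_2'\tilde x)\,d(Q\otimes Q)\quad\text{in probability.}$$

The mean of $\Pi_T$ has marginals $Q$, so these random measures are tight. Let $\Pi$ be a subsequential limit in distribution. The moments of order $2\alpha$ and the bound $\varphi(w)\le|w|^\alpha$ allow passage to the limit. Almost surely, $\Pi$ and $Q\otimes Q$ thus give equal integrals for all rational $v_1,v_2$, and by continuity for all $v_1,v_2$.

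By Step 1, their characteristic functions have equal real parts, so their symmetrizations agree. Consequently $\int F\,d\Pi_T\to\int F\,d(Q\otimes Q)$ in probability for every bounded continuous $F$ with $F(-x,-\tilde x)=F(x,\tilde x)$.

**Step 3: The periodogram.** By linearity, it suffices to treat $f-\bar f$, where $f$ is bounded, continuous, and even or odd, and $\bar f=\int f\,dQ$. Step 2 applies to $F(x,\tilde x)=f(x)f(\tilde x)$. The sequences there were arbitrary, so
$$|A|^{-1}\sum_{t\in A}f(x_t)f(x_{t+s})\to\bar f^2$$
in $L^1$, uniformly as $\min(s,|A|)\to\infty$.

Summing over lags gives $E(|A|^{-1}\sum_Af(x_t))^2\to\bar f^2$. The mean of this average is $\bar f$, so it converges to $\bar f$ in $L^2$. With $z_t=f(x_t)-\bar f$, it follows that $|A|^{-1}\sum_Az_tz_{t+s}\to0$ in $L^1$, with the same uniformity. Finally,
$$\sup_\omega\Big|\sum_{t\in A}z_te^{\mathrm i\omega t}\Big|^2\le\sum_{|s|<|A|}\Big|\sum_{t:\ t,\,t+s\in A}z_tz_{t+s}\Big|=o_P(T^2).$$
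Thus B3(c) holds and Proposition 1 applies.

**Step 4: Breaks in the intercept only.** Let their number be $k^*$. Put $g_t=\psi(y_t-\hat{\mathbf b}(t/T)'x_t)$, and let $\mu_t=E\psi(a_j+u_1)$ in regime $j$. Since $\psi$ is strictly increasing, $\mu_t$ jumps whenever the intercept does. Proposition 1 and the law of large numbers give
$$\max_{\tau\le T}\Big|\sum_{t\le\tau}(g_t-\mu_t)\Big|=o_P(T).$$

Let $\hat\mu$ be the least squares fit to $g$ among step sequences that may jump at the dates $\hat\lambda_jT$ and at $k^*$ further dates. Let $\mu^*$ be obtained from $\mu$ by moving its jumps at slope breaks to the estimated dates. Comparing the two fits,
$$\sum_t|\hat\mu_t-\mu_t|^2\le\sum_t|\mu^*_t-\mu_t|^2+2\sum_t(g_t-\mu_t)'(\hat\mu_t-\mu_t^*)=o_P(T).$$
Here we used that $\hat\mu-\mu^*$ is bounded and has a bounded number of jumps.

As in Step 4 of A.4, each of the $k^*$ breaks is within $o_P(T)$ of a jump of $\hat\mu$. That jump cannot be one of the $\hat\lambda_jT$, so the further dates estimate these breaks consistently. ∎

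### A.6. Proof (of Proposition 2)

Discard the zero coefficients in (2), and put $A=\sum_\nu|a_\nu|$. Let $Z_\nu$ be independent complex variables with independent standard normal real and imaginary parts, independent of the regressors. For $\sigma>0$ define
$$w_t(Z)=\sigma\operatorname{Re}\sum_\nu|a_\nu|^{1/2}Z_\nu e^{\mathrm i\theta_\nu t}.$$
This is a centred Gaussian sequence with variance $\sigma^2A$. In both models, take $u_t=w_t(Z)e_1$ for $\lfloor\lambda T\rfloor<t\le\lfloor\lambda^*T\rfloor$, and $u_t=0$ otherwise.

The two models differ only in the first response on that interval. It equals $w_t(Z)+v'x_t$ in one model and $w_t(Z)$ in the other. By (2),
$$w_t(Z)+v'x_t=w_t(Z+\Delta),\qquad \Delta_\nu=\frac{a_\nu\chi_\nu}{\sigma|a_\nu|^{1/2}},\qquad\sum_\nu|\Delta_\nu|^2=\frac A{\sigma^2}.$$
Given the regressor path, the Kullback–Leibler divergence between the laws of $Z+\Delta$ and $Z$ is $A/(2\sigma^2)$. Pinsker's inequality bounds the total variation distance between the two models by $\sqrt A/(2\sigma)$. This is at most $\epsilon$ for large $\sigma$. ∎

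### A.7. Proof (of Proposition 3)

Let $D$, $M$ and $\xi_t$ be defined as in Section 4.4 with the true coefficients, and put $w_t=D'x_t$. Then $y_t-M'x_t$ equals $u_t+w_t$ after the break and $u_t-w_t$ before it.

**Step 1: The drift.** For the regressor process after the break and $a\in\mathbb R^q$, define
$$\mu(a)=E[\{\psi(w_0)-\psi(w_{-1})\}'\psi(a+w_0)].$$
Fix a coordinate $i$, and let $X$ and $\tilde X$ be the $i$th coordinates of $\psi(w_0)$ and $\psi(w_{-1})$. Let $G$ be a primitive of $g_{a_i}$. By (7),
$$(X-\tilde X)g_{a_i}(X)\ge G(X)-G(\tilde X)+\tfrac12e^{-2|a|}(X-\tilde X)^2.$$
Since $X$ and $\tilde X$ have the same law, summing over coordinates gives
$$\mu(a)\ge\tfrac12e^{-2|a|}E|\psi(w_0)-\psi(w_{-1})|^2>0.$$
Indeed, if the last expectation vanished, $w_t$ would be constant by ergodicity, which B3 excludes. Before the break, the drift is $-\mu(-a)<0$, computed with the regressor law on that side.

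**Step 2: Partial sums.** Fix $\delta>0$. We claim that there are $\gamma>0$ and $m_0$, independent of $T$, such that with probability at least $1-\delta$,
$$\sum_{t=T_j+2}^{T_j+m+1}\xi_t\ge2\gamma m\quad\text{for all }m\ge m_0\text{ within the stretch.}\tag{9}$$
Under (i), this is Birkhoff's theorem, since $E\xi_t=E\mu(u_t)>0$.

Under (ii), write $\xi_t=\mu(u_t)+\varepsilon_t$. The terms $\mu(u_t)$ dominate a positive multiple of $e^{-2\bar u_t}$. By Birkhoff's theorem, the averages of the latter converge almost surely to a positive, possibly random, limit.

Given the errors, the $\varepsilon_t$ are bounded and centred, and their covariance at lag $s$ is at most $C\alpha_x(s)$ in absolute value. Their average over the first $m$ terms therefore has second moment at most $Cm^{-1}\sum_{s=0}^m\alpha_x(s)$, after enlarging $C$. By (ii), these bounds are summable along $m_i=\lceil(1+\epsilon)^i\rceil$ for every $\epsilon>0$. Between consecutive $m_i$, the average changes by at most $C(\epsilon+1/m_i)$. Chebyshev's inequality now shows that the supremum of the absolute averages over $m\ge m_0$ tends to zero in probability as $m_0\to\infty$, uniformly in $T$. This proves (9).

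The same argument, run backwards from $T_j$, bounds the corresponding sums on the left by $-2\gamma m$.

**Step 3: Estimated coefficients.** If $|\hat D-D|+|\hat M-M|\le\epsilon$, then
$$|\hat\xi_t-\xi_t|\le C\min\{1,\epsilon(|x_t|+|x_{t-1}|)\}.$$
Choose $\epsilon$ so that the right side has mean below $\gamma/2$ on both stretches. Apply Birkhoff's theorem and Proposition 1, and enlarge $m_0$. With probability at least $1-3\delta-o(1)$, both bounds of Step 2 then hold for $\hat\xi_t$, with $\gamma$ in place of $2\gamma$.

By (8) and Proposition 1, with probability tending to one,
$$|\hat\lambda_j-T_j/T|\le\frac2{\hat L\,|\beta_{j+1}-\beta_j|}.$$
Since $\hat L\to\infty$, the search interval contains $T_j$ and lies well inside the union of the two stretches, with probability tending to one.

The one remaining term satisfies $|\hat\xi_{T_j+1}|\le2q$. The objective at $\tau$ therefore exceeds its value at $T_j$ whenever $|\tau-T_j|>m_0+1+2q/\gamma$. As $\delta$ was arbitrary, $\hat T_j-T_j=O_P(1)$. ∎
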